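# The Price of Learning Unrelated Groups of Tasks in One Curriculum

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential multi-task learner passes the weight vector of each task on to the next. When the tasks form unrelated groups, each group can be given its own subsequence, on the grounds that joining them is harmful. We ask how harmful joining is if the order is chosen as well as possible.

For $n$ tasks in $k$ groups, solved by Adaptive SVMs along $s$ subsequences, we show that the worst-case price is a factor of order
$$\min\{k/s,\ \log(1+n/k)\}.$$
It applies to the complexity term of the curriculum bound of Pentina, Sharmanska and Lampert, and to the expected classification error itself. The upper bound is attained by learning the groups in blocks and shuffling each block. The matching lower bound is proved for large samples whose size equals the inverse squared margin. It holds simultaneously for all orders, all transfer trees with $s$ leaves and all regularization constants.

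## 1. Introduction

Multi-task learning is most useful when no single task has enough data to be learned alone. Pentina *et al.* proposed in [1] to share information by solving the tasks one after another, regularizing each weight vector towards its predecessor. They bounded the average error in terms of the squared distances between consecutive solutions and used this bound to select the order.

A single sequence looks unsuitable when the tasks fall into unrelated groups. For this case, the authors of [1] let the learner start new subsequences, and they suggested trees as a further extension. However, to our knowledge, the benefit of these structures over the *best* single sequence has not been determined.

One might expect it to be a constant factor. A sequence can visit the $k$ groups in turn, and each change of group seems to cost about as much as a fresh start. Yet the learner carries the weights of all earlier groups with it. Their norm can grow linearly in $k$, so the usual analysis loses a factor $k$.

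In this work we show that the answer lies in between. A suitable order reduces the factor to a logarithm of the average group size, and in the worst case no order does better. We also determine the whole trade-off between one subsequence and $k$ of them. Up to constants, additional subsequences do not help in the worst case until there are about $k/\log(1+n/k)$ of them, and trees with the same number of leaves are no better.

## 2. Related Work

Regularization towards a common prototype was introduced to multi-task learning by Evgeniou and Pontil [2]. For a single group, sequential learning is well understood. Crammer *et al.* [3] analyzed it for tasks with one example each, and Evron *et al.* [4] for jointly separable tasks. Their arguments rely on one comparator that suits all tasks.

Changing comparators are studied in online learning. Herbster and Warmuth [5] keep the weights bounded by projection, and Cavallanti *et al.* [6] use weight decay. Without such modifications, tracking bounds depend on the norm of the iterates [7]. The $k/s$ part of our upper bound is this standard argument. In contrast, the logarithmic part and the lower bound concern what the order alone can achieve.

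Task orders for continual linear regression were analyzed by Li and Hiratani [8] and Tsipory *et al.* [9], who evaluate one final model on all tasks. Closest to our question, Campagne *et al.* [10] argue that trees outperform chains on clustered tasks. However, they compare upper bounds, and they assume that every update contracts towards a unique task optimum, which fails for the hinge loss. Weight growth has also been linked experimentally to loss of plasticity [11].

Our proofs borrow three ideas: using an earlier iterate as a comparator [12], algorithmic stability [13], and the logarithmic drift of gradient methods under exponentially tailed losses [14].

## 3. Method

Each of $n$ tasks has a distribution $\mathcal D_i$ over pairs $(x,y)$ with $\|x\|\le1$ and $y=\pm1$. It comes with $m$ i.i.d. training points, drawn independently of the other tasks. The dimension is finite but arbitrary. We write
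$$\operatorname{er}_i(w)=\mathbf P_{\mathcal D_i}\big(y\langle w,x\rangle\le0\big),\qquad L_i(w)=\frac Cm\sum_{j=1}^m\big(1-y^i_j\langle w,x^i_j\rangle\big)_+ .$$
Given a vector $\tilde w$, the Adaptive SVM used in [1] returns the minimizer in
$$M_i(\tilde w)=\min_w\ \|w-\tilde w\|^2+L_i(w). \tag{1}$$

A *curriculum* is a tree on $\{0,1,\dots,n\}$ rooted at $0$. We set $w_0=\mathbf 0$ and obtain $w_i$ from (1), taking for $\tilde w$ the vector $w_{\mathrm{pa}(i)}$ of the parent. A single sequence has one leaf, and $s$ subsequences have $s$ leaves. The cost of a curriculum is
$$J=\sum_{i=1}^nM_i(w_{\mathrm{pa}(i)})=\sum_{i=1}^n\|w_i-w_{\mathrm{pa}(i)}\|^2+\sum_{i=1}^nL_i(w_i).$$
The sum of squared distances, divided by $2n\sqrt m$, is the complexity term in Theorem 1 of [1].

The tasks are partitioned into $k$ nonempty groups, and task $i$ lies in group $g(i)$. Each group has a prototype $c_g$ with $\|c_g\|\le R$. We call the problem *separable* if $y\langle c_{g(i)},x\rangle\ge1$ almost surely under every $\mathcal D_i$. For $1\le s\le k$ we define
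$$\Lambda=\min\{k/s,\ \log_2(1+n/k)\}\ \ge 1.$$

### 3.1. Learning groups in blocks

The following procedure uses the partition, but neither the prototypes nor $R$.

> **Algorithm 1** Sequential Learning in Shuffled Blocks
> 1. Distribute the groups over $s$ subsequences as evenly as possible.
> 2. In each subsequence, place the groups one after another in any fixed order.
> 3. Order the tasks of each group independently and uniformly at random.
> 4. Solve the tasks by (1), starting each subsequence from $\mathbf 0$.

Its guarantee is as follows (the proof is in Appendix A).

**Theorem 1.** *For any training sets, any $C>0$ and any prototypes of norm at most $R$, Algorithm 1 satisfies, in expectation over the order,*
$$\mathbf E\,J\le 8\sum_{i=1}^nM_i(c_{g(i)})+64\,\Lambda kR^2. \tag{2}$$
*If $C=m/2$, then, in expectation also over the training sets,*
$$\mathbf E\,\frac1n\sum_{i=1}^n\operatorname{er}_i(w_i)\le\frac{16}n\sum_{i=1}^n\mathbf E_{\mathcal D_i}\big(1-y\langle c_{g(i)},x\rangle\big)_++\frac{256\,\Lambda kR^2}{nm}. \tag{3}$$

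The first term in each bound measures how well the prototypes explain their groups. It vanishes for separable problems. In the second term of (3), $kR^2/(nm)$ is the usual rate for learning $k$ large-margin classifiers from $nm$ examples. The remaining factor $\Lambda$ is the price of joining groups, and it equals $1$ when every group has its own subsequence.

Randomness is not essential for (2). The same bound holds if the learner always takes the *hardest* remaining task of the current group, meaning the one with the largest $M_i$ at the current weight vector.

### 3.2. Learning with the best possible curriculum

Algorithm 1 never interleaves groups, never branches and ignores the data when ordering the tasks. Our main result shows that these options cannot improve the worst case (the proof is in Appendix B).

**Theorem 2.** *There is an absolute constant $\gamma>0$ with the following property. For any $1\le s\le k\le n$, any $\delta>0$ and all sufficiently large $m$, there is a separable problem with $R=\sqrt m$ such that, with probability at least $1-\delta$, the following holds uniformly over all curricula with at most $s$ leaves:*
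$$\frac1n\sum_{i=1}^n\operatorname{er}_i(w_i)\ge\gamma\,\frac{\Lambda kR^2}{nm}\qquad\text{for all }C>0, \tag{4}$$
$$\sum_{i=1}^n\|w_i-w_{\mathrm{pa}(i)}\|^2\ge\gamma\,\Lambda kR^2\qquad\text{for all }C\ge m/2. \tag{5}$$

Inequalities (4) and (5) match (3) and (2) for all $n$, $k$ and $s$. The regime $m=R^2$ is one in which transfer is needed, since the case $s=k=n$ shows that isolated tasks can have constant error. In this regime, for large $m$, the best average error that can be guaranteed on separable problems with $s$ leaves is $\Theta(\Lambda k/n)$. Because (4) is uniform, it applies even if the curriculum and $C$ are chosen with knowledge of the test errors.

The intuition behind the construction is as follows. Every group has one informative feature, and the features of the other groups act as noise with exponential tails. While learning a group, the SVM suppresses the noisy weights and increases the informative one. It does so in small steps, which nearly preserve its distance to the prototype. The old weights are therefore rotated onto the new feature instead of being forgotten, and each group adds about $R$ to the norm. The growth stops only when the norm is large enough for the noise to cause misclassifications.

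## 4. Variants

In this section we examine the roles of the order within a group and of the loss function. The proofs are in Appendix C.

### 4.1. Learning the easiest task first

The greedy rule of [1] selects the task that minimizes $\|w-\tilde w\|^2/(2\sqrt m)$ plus a training-error term with values in $[0,1]$. It cannot replace the shuffling in Algorithm 1.

**Proposition 3.** *For every $k\ge2$ there are $R$, $C$ and a separable problem in the plane with $k$ groups of $k$ tasks and $m=1$ such that the following holds. If the groups are learned in the order $1,\dots,k$ in one sequence, using the greedy rule within each group, then $J=\Omega(k^2R^2)$.*

On the same problem, shuffling or taking the hardest task first costs $O(kR^2\log k)$.

### 4.2. Learning with the squared loss

**Proposition 4.** *Replace the hinge loss in $L_i$ by $(1-y\langle w,x\rangle)^2$, and assume that the tasks within each group have the same distribution. Then, for every $s$, Algorithm 1 satisfies*
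$$\mathbf E\,J\le8\sum_{i=1}^n\mathbf E\,M_i(c_{g(i)})+32\,kR^2.$$

In the main construction for Theorem 2, the tasks of a group have the same distribution, and their prototype has margin exactly $1$ on every point. On that problem the squared loss therefore has cost $O(kR^2)$. Thus the factor $\Lambda$ depends on the loss as well as on the sequential structure.

## 5. Conclusion

We determined the worst-case price of joining $k$ groups of tasks into $s$ sequences of Adaptive SVMs. Shuffled blocks attain it, trees and data-dependent orders cannot improve it, and solving the easiest task first can be exponentially worse.

The results have three limitations. Algorithm 1 needs to know the groups. The lower bound is asymptotic: $\gamma$ is very small, and $m=R^2$ must be large compared with $n$. Finally, the price belongs to the update (1), and projecting the transferred vector onto a ball of known radius $R$, as in [5], removes it. It remains open whether (3) is tight for all ratios $m/R^2$.

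## Appendix A. Proof of Theorem 1

**One step.** Fix a task and drop its index. Let $w'$ and $u$ be the minimizers that define $M(w)$ and $M(c)$, and put $v=u-c$ and $\Delta=w'-w$. Strong convexity gives $M(w)+\|u-w'\|^2\le\|u-w\|^2+L(u)$, that is,
$$M(w)+\|c-w'\|^2\le\|c-w\|^2+L(u)+2\langle v,\Delta\rangle.$$
We have $\|\Delta\|^2\le M(w)$ and $L(u)+\|v\|^2=M(c)$. Bounding $2\langle v,\Delta\rangle$ by $\|v\|^2+\|\Delta\|^2$ and by $2\|v\|^2+\frac12\|\Delta\|^2$, respectively, we get
$$\|c-w'\|^2\le\|c-w\|^2+M(c), \tag{6}$$
$$\tfrac12M(w)+\|w'\|^2-\|w\|^2\le2M(c)+2\langle c,w'-w\rangle. \tag{7}$$
This uses only that $L$ is convex and nonnegative.

For the block of group $g$, let $n_g$ be its size, $J_g$ its cost, and $d_g$ the total change of the weight vector during it. Put $B_g=\sum_{i:g(i)=g}M_i(c_g)$. Summing (7) over any initial blocks of a subsequence, ending at the vector $w$, gives
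$$\tfrac12\sum_gJ_g+\|w\|^2\le2\sum_gB_g+2\sum_g\langle c_g,d_g\rangle. \tag{8}$$

**The factor $k/s$.** Consider one subsequence. Let $B=\sum B_g$ and $S=\sum\|c_g\|$ over its groups, and let $W$ be the largest norm at the end of a block. Since $\|d_g\|\le2W$, inequality (8) gives
$$W^2\le2B+4WS\le2B+\tfrac12W^2+8S^2.$$
Hence $W^2\le4B+16S^2$ and $4WS\le2B+16S^2$. By (8), the subsequence costs at most $8B+32S^2$. The sum of $S^2$ over all subsequences is at most $\lceil k/s\rceil kR^2$. This proves (2) with $k/s$ in place of $\Lambda$.

**The logarithmic factor.** We show that a shuffled block cannot move the weights far at low cost.

**Lemma 5.** $\mathbf E\|d_g\|^2\le3\log_2(1+n_g)\,\mathbf E J_g$.

*Proof.* Let $u_0,\dots,u_{n_g}$ be the weight vectors in the block, let $M_{(t)}$ belong to its $t$-th task, and put $b_t=\mathbf EM_{(t)}(u_{t-1})$. For $t<t'\le n_g+1$, apply (6) with $c=u_{t-1}$ to the steps $t,\dots,t'-1$:
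$$\mathbf E\|u_{t'-1}-u_{t-1}\|^2\le\sum_{r=t}^{t'-1}\mathbf EM_{(r)}(u_{t-1})\le(t'-t)\,b_t. \tag{9}$$
The last step holds because, given the past, the $r$-th and the $t$-th task have the same distribution. For the hardest-first rule it holds by definition.

Let $\ell=\lfloor\log_2(1+n_g)\rfloor$. For $0\le j<\ell$, let $t_j$ minimize $b_t$ over $I_j=\{2^j,\dots,2^{j+1}-1\}$, and put $t_\ell=n_g+1$. Then $t_0=1$ and $t_{j+1}-t_j\le3|I_j|$. For the pair $(t_j,t_{j+1})$, the right-hand side of (9) is therefore at most $3\sum_{t\in I_j}b_t$. The $\ell$ increments add up to $d_g$, so the Cauchy–Schwarz inequality gives the claim. ∎

With $\lambda_g=\log_2(1+n_g)$, the lemma yields
$$2\,\mathbf E\langle c_g,d_g\rangle\le12\lambda_gR^2+\frac{\mathbf E\|d_g\|^2}{12\lambda_g}\le12\lambda_gR^2+\tfrac14\mathbf EJ_g.$$
Inserting this into (8) gives $\mathbf EJ\le8\sum_gB_g+48R^2\sum_g\lambda_g$. By concavity, $\sum_g\lambda_g\le k\log_2(1+n/k)$, which completes the proof of (2).

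**The expected error.** Condition on the order and on $w_{\mathrm{pa}(i)}$, which are independent of the sample of task $i$. Let $w_i'$ be the solution after replacing the $j$-th example by an independent copy. Adding the strong convexity inequalities of the two problems gives
$$2\|w_i-w_i'\|^2\le\tfrac{2C}m\|w_i-w_i'\|,$$
so $\|w_i-w_i'\|\le\frac12$. If $w_i'$ errs on the original $j$-th example, then $w_i$ has hinge loss at least $\frac12$ on it. That example is independent of $w_i'$, and $w_i'$ has the same law as $w_i$. Averaging over $j$ gives $\mathbf E\operatorname{er}_i(w_i)\le\frac2C\mathbf EL_i(w_i)$. Now (3) follows from (2) and $M_i\le L_i$. ∎

## Appendix B. Proof of Theorem 2

Put $\kappa=C/m$ and $\nu=\min\{1,\kappa\}$. All limits are for $m\to\infty$ with $n$, $k$ and $s$ fixed, and $\log$ is the natural logarithm.

First suppose $\Lambda<10^6$. In each group, let one task have $yx$ uniform on $m-1$ basis vectors that no other task uses. All remaining tasks have $yx=e_*$, a further basis vector. The prototype of a group is the sum of these $m$ vectors.

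With probability tending to one, each of the $k$ special tasks sees between $m/2$ and $2(m-1)/3$ of its vectors. Unseen vectors keep weight $0$, so the task has error at least $1/3$. If $\kappa\ge\frac12$, each seen vector receives weight at least $1/4$, so the squared step is at least $m/32$. This proves the theorem for $\Lambda<10^6$. From now on we assume $\Lambda\ge10^6$.

### B.1. The tasks

Let
$$\beta=\Lambda/1000,\qquad\sigma=1/\beta\le10^{-3},\qquad N=\lceil\beta e^\beta\rceil\le e^{2\beta}\le n/k.$$
The groups $1,\dots,k-1$ are called *active* and contain $N$ tasks each. The remaining tasks form group $k$. They have $yx=e_*$ and prototype $e_*$, on a coordinate of their own.

For an active group $g$, define a random vector in $\mathbb R^{k-1}$ by
$$a=e_g+\sigma\zeta,\qquad\zeta=\sqrt{2T}\,Z.$$
Here $T$ is standard exponential and $Z$ is an independent standard Gaussian vector in $e_g^\perp$. For every unit vector $u\perp e_g$, the variable $\langle u,\zeta\rangle$ has characteristic function $1/(1+t^2)$, and hence the Laplace density $\frac12e^{-|t|}$.

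Let $f$ be independent of $a$ and uniform on the basis vectors of a separate space $\mathbb R^{m^3}$. Every task of group $g$ has a uniform label and, independently of it,
$$yx=\big(a/\sqrt m,\ f/\sqrt2\big),\qquad\text{conditioned on }\|a\|^2\le m/2.$$
Then $\|x\|\le1$, and the prototype $c_g=(\sqrt m\,e_g,0)$ has margin exactly $1$.

Since $\mathbf P(\|a\|^2>m/2)=o(1/m)$, the training sets can be coupled to agree with unconditioned samples with probability tending to one. With probability tending to one, all sampled vectors $f$ are also distinct. We work on these events.

The tasks of group $k$ do not interact with the others. We delete them from the curriculum and attach their children to their parents. This does not increase the number of leaves.

### B.2. A deterministic process

Write the first component of $w_i$ as $\sqrt m\,\hat z_i$. The optimality conditions for (1) say that $w_i=w_{\mathrm{pa}(i)}+\sum_j\alpha_jy_jx_j$ with $0\le\alpha_j\le\kappa/2$. Moreover, $\alpha_j=0$ if the margin of example $j$ exceeds $1$, and $\alpha_j=\kappa/2$ if it is below $1$.

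The coordinate $f_j$ has not been used before, so this margin is $\langle\hat z_i,a_j\rangle+\alpha_j/2$. Therefore
$$\alpha_j=\psi\big(1-\langle\hat z_i,a_j\rangle\big),\quad\text{where }\psi(t)=\min\{2t_+,\kappa/2\},\qquad\|w_i-w_{\mathrm{pa}(i)}\|^2\ge\tfrac12\sum_j\alpha_j^2. \tag{10}$$

Let $G_g(z)=\mathbf E[\psi(1-\langle z,a\rangle)\,a]$, and let $\hat G_i$ be the corresponding average over the sample of task $i$. Then $\hat z_i=\hat z_{\mathrm{pa}(i)}+\hat G_i(\hat z_i)$. We compare this with the process
$$z_i=z_{\mathrm{pa}(i)}+G_{g(i)}(z_i),\qquad z_0=\mathbf 0, \tag{11}$$
and its errors $\varepsilon_i=\mathbf P(\langle z_i,a\rangle\le0)$.

Both $-G_g$ and $-\hat G_i$ are gradients of convex functions, and hence monotone. In particular, (11) has a unique solution. Taking its inner product with $z_i$ and using monotonicity gives
$$\|z_i\|\le\|z_{\mathrm{pa}(i)}\|+\|G_{g(i)}(\mathbf 0)\|\le\|z_{\mathrm{pa}(i)}\|+2\nu. \tag{12}$$

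Consider one step $\tilde z\to z$ of (11) in group $g$. Write $z=he_g+ru$ with $r\ge0$ and a unit vector $u\perp e_g$, and put $\rho=\sigma r$. The variable $X=-\langle u,\zeta\rangle$ is Laplace, and $\langle z,a\rangle=h-\rho X$. By symmetry, $G_g(z)$ lies in the span of $e_g$ and $u$, so
$$\tilde z=(h-p)e_g+(r+q)u,\qquad p=\mathbf E\,\psi(1-h+\rho X),\qquad q=\sigma\,\mathbf E[X\psi(1-h+\rho X)]. \tag{13}$$
The function $\psi$ is nonnegative, nondecreasing and $2$-Lipschitz, and $\mathbf EX=0$, $\mathbf EX^2=2$. Hence $p\ge0$ and $0\le q\le4\sigma^2r$.

It follows by induction that all coordinates of all $z_i$ are nonnegative, so $p\le h$. If $h<\frac12$, then $h\ge p\ge\frac12\psi(\frac12)\ge\nu/4$. Thus in every step
$$\|z\|\ge h\ge\nu/4,\qquad\varepsilon=\tfrac12e^{-h/\rho}, \tag{14}$$
where $\varepsilon=0$ if $\rho=0$.

**Lemma 6.** *In probability, uniformly over curricula, active tasks $i$ and $\kappa>0$, we have $\operatorname{er}_i(w_i)=\varepsilon_i+o(1)$. For $\kappa\ge\frac12$ we also have $\|w_i-w_{\mathrm{pa}(i)}\|^2\ge\frac m{32}(\varepsilon_i-o(1))$.*

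*Proof.* A class of functions with an integrable envelope obeys the uniform law of large numbers if it is a suitably measurable VC class, or if it is continuously parametrized by a compact metric space [15, Ch. 19]. We claim that
$$\eta:=\max_i\ \sup_{\kappa>0,\ \|z\|\le4n}\ \|\hat G_i(z)-G_{g(i)}(z)\|/\nu\ \to\ 0.$$
For $\kappa\le1$, write $\psi(t)=\int_0^{\kappa/2}\mathbf 1[2t>b]\,db$. Then apply the first case to the coordinates of $a\,\mathbf 1[a\in H]$, where $H$ ranges over half-spaces. For $\kappa\in[1,\infty]$, apply the second case with envelope $2(1+4n\|a\|)\|a\|$.

With probability tending to one, $\|\hat G_i(\mathbf 0)\|\le4$ for all $i$ and $\kappa$. The argument for (12) then gives $\|\hat z_i\|\le4n$. Subtracting the two recursions and using monotonicity, we obtain
$$\|\hat z_i-z_i\|\le\|\hat z_{\mathrm{pa}(i)}-z_{\mathrm{pa}(i)}\|+\nu\eta.$$
By (14), $\|\hat z_i-z_i\|\le n\nu\eta\le4n\eta\|z_i\|$. The probability $\mathbf P(\langle z,a\rangle\le0)$ is a continuous, hence uniformly continuous, function of $z/\|z\|$. So its value at $\hat z_i$ is $\varepsilon_i+o(1)$.

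A test point has an unused vector $f$ with probability at least $1-n/m^2$, and then its margin is $\langle\hat z_i,a\rangle$. This proves the first claim.

By uniform convergence over half-spaces, a fraction $\varepsilon_i+o(1)$ of the training points satisfy $\langle\hat z_i,a_j\rangle\le0$. For $\kappa\ge\frac12$ these points have $\alpha_j\ge\frac14$, so (10) proves the second claim. ∎

It remains to show that $\sum_i\varepsilon_i=\Omega(k\beta)$ for every curriculum and every $\kappa$.

### B.3. A potential function

We measure the alignment with group $g$ and the size of the weights by
$$F_g(z)=\min\Big\{\frac{\langle z,e_g\rangle^2}{\|z\|^2},\ \frac12\Big\},\qquad V(z)=\min\{\|z\|,D_*\}+\log\min\{\|z\|,D_*\},$$
where $D_*=\beta/20$. The next lemma shows that every gain in alignment is paid for by growth of the norm or by errors.

**Lemma 7.** *Let $\tilde z\to z$ be a step in group $g$ with $\tilde z\ne\mathbf 0$, and let $K=10e^{40}$. Then $F_{g'}(z)\le F_{g'}(\tilde z)$ for all $g'\ne g$, and*
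$$0\le F_g(z)-F_g(\tilde z)\le20\big(V(z)-V(\tilde z)\big)+K\sigma\varepsilon. \tag{15}$$

*Proof.* If $r=0$, the direction does not change and the norm does not decrease, so the claims hold. Let $r>0$.

Put $D=\|z\|$, $U=h^2/D^2$ and $\tilde U=(h-p)^2/\|\tilde z\|^2$. By (13), $U\ge\tilde U$. For $g'\ne g$ we have $\langle z,e_{g'}\rangle^2/D^2=\langle u,e_{g'}\rangle^2(1-U)$, and likewise for $\tilde z$. This proves everything except the upper bound in (15). Denote the two increments there by $\Delta F$ and $\Delta V$.

*Estimates for $p$ and $q$.* Let $\mu=\min\{h,1\}$. We always have $p\le h$, and if $h>1$, then $p\le2\rho\,\mathbf EX_+=\rho$. Moreover, $\mathbf E(X+t)_+\le\frac12e^t$ for all real $t$. Hence
$$p\le1+\rho,\qquad p\le\mu\ \text{ if }\rho\le1,\qquad p\le\rho e^{(1-h)/\rho}=2\rho e^{1/\rho}\varepsilon. \tag{16}$$

Let $x_0=(h-\mu)/\rho\ge0$. The function $\chi(t)=\psi(1-h+\rho(x_0+t))$ is concave and nonnegative for $t\ge0$, so $t\chi'(t)\le\chi(t)$. Integration by parts gives
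$$\int_0^\infty t\chi(t)e^{-t}\,dt=\int_0^\infty\big(\chi(t)+t\chi'(t)\big)e^{-t}\,dt\le2\int_0^\infty\chi(t)e^{-t}\,dt.$$
Therefore $\mathbf E[(X-x_0)_+\,\psi(1-h+\rho X)]\le2p$. Since $X\le x_0+(X-x_0)_+$, we get $rq\le p(h-\mu+2\rho)$.

*Change of the norm and of the direction.* We have $D^2-\|\tilde z\|^2=A-B$, where
$$A=p(2h-p)\in[0,2hp],\qquad B=q(2r+q)\le(2+4\sigma^2)\,p\,(h-\mu+2\rho)\le3pD. \tag{17}$$
Since
$$\tilde U\ge\frac{h^2-A}{D^2+B}\ge U-\frac A{D^2}-\frac{h^2B}{D^4},$$
it follows that
$$\Delta F\le U-\tilde U\le5hp/D^2. \tag{18}$$
As $V$ is a concave nondecreasing function of the squared norm,
$$\Delta V\ge\frac{1+D}{2D^2}(A-B)\ \text{ if }D<D_*,\qquad\Delta V\ge0\ \text{ if }D\ge D_*. \tag{19}$$
Note that $D<D_*$ implies $\rho<1/20$.

*Case 1: $D<D_*$ and $h\ge20\rho$.* Here $\mu\ge20\rho$, $p\le\mu$ and $h-\mu\le D_*\mu$. By (17),
$$A-B\ge p\big(\mu-4\sigma^2(h-\mu)-5\rho\big)\ge p\mu/2.$$
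Since $(1+D)\mu\ge h$, inequality (19) gives $\Delta V\ge hp/(4D^2)$. Thus $\Delta F\le20\Delta V$ by (18).

*Case 2: $D<D_*$ and $h<20\rho$.* Here $\mu=h$ and $\varepsilon\ge\frac12e^{-20}$. Also $\Delta F\le U\le400\sigma^2\le\sigma$. We have $B\le5\sigma pD$ and $p\le\min\{1,D\}$, so (19) gives
$$\Delta V\ge-\tfrac52\sigma(p/D+p)\ge-5\sigma.$$
Thus $\Delta F-20\Delta V\le101\sigma\le K\sigma\varepsilon$.

*Case 3: $D\ge D_*$.* Here $\Delta V\ge0$. By (16) and (18),
$$U-\tilde U\le5(1+\rho)/D\le105\sigma<\tfrac14.$$
If $U>\frac34$, then $\tilde U>\frac12$ and $\Delta F=0$. Otherwise $r\ge D/2$, so $\rho\ge1/40$. The last bound in (16) then gives $\Delta F\le5p/D\le10e^{40}\sigma\varepsilon$. ∎

### B.4. Summing over the curriculum

Partition the active tasks into at most $s$ downward paths of the tree. On a path with $\ell$ tasks, (12) and (14) show that the last norm is at most $1+8\ell$ times the first. So $V$ increases by at most $D_*+\log(1+8\ell)$ from the first task to the last.

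At the first task of a path, $\sum_gF_g\le1$. Afterwards $F_g$ increases only in steps of group $g$, where (15) applies. Let $\tau=k/s$. The paths have total length at most $kN$, so concavity of the logarithm gives
$$\sum_{g=1}^{k-1}\max_iF_g(z_i)\le s\big(1+\beta+20\log(1+8\tau N)\big)+K\sigma\sum_i\varepsilon_i.$$
We have $\log(1+8\tau N)\le\log(9\tau)+2\beta$, $\beta\le\tau/1000$ and $\tau\ge10^6$. Hence the first term on the right is at most $k/20$.

Call an active group *reached* if one of its tasks has $h\ge r$. There are two possibilities.

- At least $k/4$ groups are reached. Each contributes $\frac12$ to the left-hand side, so $\sum_i\varepsilon_i\ge3k\beta/(40K)$.
- Otherwise at least $k/2$ active groups are not reached. By (14), each of their tasks has $\varepsilon_i\ge\frac12e^{-\beta}$, so $\sum_i\varepsilon_i\ge\frac14kNe^{-\beta}\ge k\beta/4$.

In both cases $\sum_i\varepsilon_i=\Omega(k\Lambda)$ with an absolute constant. Since $R^2=m$, Lemma 6 gives (4) and (5). ∎

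## Appendix C. Proofs for Section 4

**Proof of Proposition 3.** We construct the groups successively. Let $w$ be the current vector. Choose the next prototype as $c=-Rw/\|w\|$, or as any vector of norm $R$ if $w=\mathbf 0$. Use polar coordinates centered at $c$ in which the origin has angle $0$. Then $w$ has angle $0$ and radius $\|w\|+R$.

Let $\theta=\pi/(2k)$, and let $v_j$ be the unit vector with angle $j\theta+\pi/2$. For $j=1,\dots,k$, task $j$ consists of the positive example $x_j=v_j/(R\sin j\theta)$. Then $\langle c,x_j\rangle=1$, and the margin constraint of the task is the half-plane of angles $[j\theta,j\theta+\pi]$.

For $j>i$, a point of radius $r$ and angle $i\theta$ has distance $r\sin((j-i)\theta)$ from half-plane $j$. The unique nearest one is $j=i+1$. Projecting onto it gives angle $(i+1)\theta$ and radius $r\cos\theta$.

The construction scales with $R$ and has finitely many steps. For large $R$, all inputs have norm at most $1$, and the gaps in the distance term exceed $1$. For large $C$, update (1) is the projection. So the greedy rule takes the tasks in the order $1,\dots,k$.

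Put $\lambda=\cos^k\theta$. By Pythagoras' theorem, the block costs $(1-\lambda^2)(\|w\|+R)^2$ and ends at a vector of norm at least $\lambda(\|w\|+R)$. After $g$ blocks the norm is therefore at least $g\lambda^kR$, and
$$J\ge(1-\lambda^2)\,\lambda^{2k}R^2\sum_{g=1}^{k-1}g^2.$$
The positive quantities $k(1-\lambda^2)$ and $\lambda^{2k}$ converge to $\pi^2/4$ and $e^{-\pi^2/4}$. Hence $J=\Omega(k^2R^2)$. ∎

**Proof of Proposition 4.** Condition on the order and on the vector $u_0$ at the start of block $g$. Each $M_i$ is now a nonnegative convex quadratic with Hessian at most $2I$, and the update is $w\mapsto w-\frac12\nabla M_i(w)$. Their common expectation has the form
$$\bar M(w)=\bar M(w_*)+(w-w_*)^\top H(w-w_*),\qquad0\preceq H\preceq I.$$
The updates are affine and independent, so the mean iterates satisfy $\bar u_t-w_*=(I-H)^t(u_0-w_*)$. For every eigenvalue $\lambda\in[0,1]$ of $H$,
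$$\big(1-(1-\lambda)^{n_g}\big)^2\le1-(1-\lambda)^{2n_g}\le2\lambda\sum_{t=0}^{n_g-1}(1-\lambda)^{2t}.$$
Together with Jensen's inequality, this gives
$$\|\mathbf Ed_g\|^2\le2\sum_{t=0}^{n_g-1}\bar M(\bar u_t)\le2\,\mathbf EJ_g.$$
Hence $2\langle c_g,\mathbf Ed_g\rangle\le8R^2+\frac14\mathbf EJ_g$. Removing the conditioning and inserting this into (8) proves the claim. ∎
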